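\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\df}[1]{\textit{#1}}
\def\ep{\varepsilon}
\def\Re{\mathbf{R}}

\title[Separability with few prices, and approximate separability]
{Separability is hard to test with three price vectors, and hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Deciding whether consumption data have a weakly separable rationalization
is NP-complete with three goods (two of them in the separable group) and
three fixed price vectors. With two goods, or with two price vectors, it
takes polynomial time. When more price vectors are allowed, it is NP-hard,
still with three goods, to tell data that fit perfectly from data whose
Houtman--Maks index is below any given positive constant, or from data
whose Afriat efficiency index is exponentially small.
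\end{abstract}

\maketitle

\section{Introduction}

A study of the demand for food usually leaves housing, leisure and saving
out of the picture. The justification is weak separability: the ranking of
food bundles is assumed not to depend on what else is consumed. Testing
this assumption is known to be NP-hard. An applied researcher has two
reasons to hope that the difficulty can be avoided.

The first is that prices vary little. Expenditure surveys record many
levels of income under each of a few price regimes, as in
\cite{blundell2003}. The second is that an exact answer is rarely needed.
It is customary to report how close the data come to passing a test, by
means of the efficiency index of \cite{afriat1973} or the index of
\cite{houtman1985}, and a rough value of either index would often be
enough. This paper shows that, in the worst case, neither consideration
helps.

Revealed preference tests of separability are due to \cite{varian1983} for
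concave utilities, and to \cite{quah2014} without concavity.
\cite{cherchye2015} prove that the concave test is NP-hard when the number
of goods is part of the input. The result closest to ours is the theorem
of \cite{echenique2014}, according to which the test without concavity is
NP-complete with nine goods. His data sets have an unbounded number of
price vectors, and his theorem is about the exact test.

We strengthen that theorem in three ways, each time with three goods.
First, the test is NP-complete when every purchase is made at one of the
price vectors $(1,3,2)$, $(2,2,2)$ and $(3,1,2)$. Neither the number of
goods nor the number of price vectors can be lowered: we give a polynomial
algorithm for the remaining cases. Second, with $T\geq 3$ price vectors it
is NP-hard to tell separable data from data in which at most a fraction
$T^{-\gamma}$ of the observations can be explained, where $\gamma>0$ is an
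absolute constant. Third, with unrestricted prices it is NP-hard to tell
data generated by a concave separable utility from data whose efficiency
index is exponentially small. So, unless $\mathrm P=\mathrm{NP}$, neither
index can be approximated in polynomial time within any constant factor.

These results may be compared with those for utility maximization without
separability. There, \cite{smeulders2014} compute the efficiency index in
polynomial time, and show that the Houtman--Maks index is hard to
approximate when the number of goods is unrestricted.
\cite{boodaghians2015} show that it is hard to compute the latter index
exactly with three goods. In that model a perfect fit is always easy to
recognize. Under separability it cannot be told from a very poor one.

\section{Testing separability, exactly and approximately}

The model is that of \cite{echenique2014}. A bundle is a vector
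$x=(z,o)\in\Re^n_+\times\Re^m_+$, with $n,m\geq1$. A \df{data set} is a
list of observations $(x_k,p_k)$, $k=1,\ldots,K$, with rational entries;
$x_k=(z_k,o_k)$ is a bundle and $p_k\in\Re^{n+m}_{++}$ is a price vector.
The $k$th budget is
$B_k=\{x\in\Re^{n+m}_+:p_k\cdot x\leq p_k\cdot x_k\}$.

Call a function $f$ \df{increasing} if $f(x)>f(x')$ whenever $x\geq x'$ and
$x\neq x'$. A \df{separable utility} is a function $U(z,o)=v(u(z),o)$ with
$u:\Re^n_+\to\Re$ and $v:\Re^{1+m}\to\Re$ increasing. It \df{rationalizes}
the data if $U(x)<U(x_k)$ for all $k$ and all $x\in B_k\setminus\{x_k\}$.
A data set is \df{separable} if some separable utility rationalizes it.

\begin{theorem}\label{thm:prices}
\textup{(a)} Fix $n\geq2$ and $m\geq1$. It is NP-complete to decide whether
a data set with at most three distinct price vectors is separable. For
$(n,m)=(2,1)$ this is so even when the price vectors are $(1,3,2)$,
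$(2,2,2)$ and $(3,1,2)$, and all quantities are integers of magnitude
$O(K)$.

\textup{(b)} For data sets with at most two distinct price vectors, and for
data sets with $n=1$, the problem can be solved in polynomial time,
whatever the number of goods.
\end{theorem}

Say that $U$ \df{explains} observation $k$ \df{at efficiency} $e\in[0,1]$
if $U(x)\leq U(x_k)$ for all bundles $x$ with
$p_k\cdot x\leq e\,p_k\cdot x_k$. The \df{Houtman--Maks index} of a data
set is the largest fraction of its observations that a single separable
utility explains at efficiency $1$. The \df{efficiency index} is the
supremum of the $e$ at which a single separable utility explains all of
them. Both indices equal $1$ on separable data.

\begin{theorem}\label{thm:hm}
There is $\gamma>0$ such that, for all fixed $n\geq 2$, $m\geq1$ and
$T\geq3$, it is NP-hard to distinguish, among data sets with at most $T$
distinct price vectors, those that are separable from those whose
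Houtman--Maks index is at most $T^{-\gamma}$.
\end{theorem}

The utility $U(x)=p\cdot x$ explains every purchase made at prices $p$, so
the index is never below $1/T$. Theorem~\ref{thm:hm} is therefore sharp up
to the value of $\gamma$.

\begin{theorem}\label{thm:afriat}
There is $\gamma>0$ such that, for all fixed integers $n\geq 2$, $m\geq1$
and $\kappa\geq1$, it is NP-hard to distinguish between the following
cases.
\begin{enumerate}
\item[(i)] The data are rationalized by a separable utility in which $u$
and $v$ are continuous and concave, and $u$ is homogeneous of degree one.
\item[(ii)] No separable utility explains more than $(1-\gamma)K$
observations at efficiency $2^{-K^\kappa}$. In particular, the efficiency
index is at most $2^{-K^\kappa}$.
\end{enumerate}
\end{theorem}

It follows that the same gap is hard for every class of separable utilities
that contains those in (i). Concave separability and homothetic
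separability are two such classes.

\section{Proofs}

\subsection{Notation and definitions}

Given a data set, let $Z=\{z_1,\ldots,z_K\}$ and $X=\{x_1,\ldots,x_K\}$.
For observations $k,l$ and $z\in Z$, put
\[
\Delta(k,z,l)=p_k\cdot(z,o_l)-p_k\cdot x_k .
\]
Separable utilities are increasing. Hence, if $U$ explains $k$ at
efficiency $e$, then
\begin{equation}\label{eq:strict}
p_k\cdot x<e\,p_k\cdot x_k\quad\Longrightarrow\quad U(x)<U(x_k).
\end{equation}

Throughout, $G$ is a graph with edge set $E$ and no isolated vertices. A
\df{coloring} assigns one of three colors to each vertex, and is
\df{proper} if no edge is monochromatic. We use the following theorem of
\cite{petrank1994}; see also \cite{guruswami2013}. \emph{There is
$\gamma_0>0$ such that it is NP-hard to distinguish graphs that have a
proper coloring from graphs in which every coloring has at least
$\gamma_0|E|$ monochromatic edges.} We prove Theorems~\ref{thm:hm}
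and~\ref{thm:afriat} with $\gamma=\gamma_0/100$.

It is enough to prove the hardness statements for $(n,m)=(2,1)$. To pass to
more goods, let the new goods never be bought, and let each cost twice as
much as the first good of its group. This does not change the number of
price vectors. A separable utility on the larger space restricts to one on
the three original goods, which explains at least the same observations.
Conversely, extend a rationalization by making each new good a perfect
substitute for the first good of its group. This preserves continuity,
concavity and homogeneity. It is again a rationalization, since a bundle
that contains a new good is indifferent to a strictly cheaper bundle of the
original goods.

\subsection{A finite test}

A \df{certificate} is a pair of linear orders, one on $Z$ and one on $X$,
both written $\succeq$, such that for all $k$, $l$ and $z\in Z$,
\begin{equation}\label{eq:cert}
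\begin{split}
&\Delta(k,z,l)\leq0\text{ and }z\succeq z_l\\
&\qquad\Longrightarrow\quad
x_k\succ x_l,\ \text{ or else }\ z=z_k\text{ and }x_l=x_k .
\end{split}
\end{equation}
\cite{quah2014} showed that separability can be decided by ordering a
finite set of bundles. The next lemma is a version of his result, which we
prove in the form that we need.

\begin{lemma}\label{lem:cert}
A data set is separable if and only if it has a certificate. In that case
$u$ and $v$ can be taken continuous.
\end{lemma}

\begin{proof}
Let $U=v(u(\cdot),\cdot)$ rationalize the data. Order $Z$ by $u$, breaking
ties arbitrarily. Order $X$ by $U$, breaking ties first by the order on $Z$
and then arbitrarily. Suppose that $\Delta(k,z,l)\leq0$ and
$z\succeq z_l$, so that $U(x_l)\leq U(z,o_l)$. If $(z,o_l)\neq x_k$, then
$U(x_l)<U(x_k)$. If $(z,o_l)=x_k$, then $z=z_k$, and either $x_l=x_k$, or
$z_k\succ z_l$ and $U(x_l)\leq U(x_k)$. In every case \eqref{eq:cert}
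holds.

Conversely, take a certificate, and let $r:Z\to\{1,\ldots,K\}$ and
$\rho:X\to\{1,\ldots,K\}$ be the rank functions of its orders. For a vector
$d$ of any length, let
\[
h(d)=\min\{0,\min_i d_i\},\qquad
\sigma(d)=\frac14+\frac1{2\pi}\arctan\sum_i d_i .
\]
The function $\sigma$ is increasing, takes values in $(0,1/2)$, and is
$1$-Lipschitz for the norm $\|\cdot\|_1$. Since prices are strictly
positive, there is $C$ such that $\|d\|_1\leq -Ch(d)$ whenever
$p_k\cdot d\leq0$ for some $k$. Choose $L>\max\{2K,C+1\}$ so large that
every positive $\Delta(k,z,l)$ exceeds $(K/L)\|p_k\|_1$. Define
\begin{align*}
u(z)&=\sigma(z)+\max_{z'\in Z}\{r(z')+Lh(z-z')\},\\
v(s,o)&=\sigma(s,o)+\max_l\{\rho(x_l)+Lh(s-u(z_l),\,o-o_l)\}.
\end{align*}
These functions are continuous and increasing. For every $k$,
\begin{equation}\label{eq:lower}
u(z_k)\geq\sigma(z_k)+r(z_k),\qquad
U(x_k)\geq\sigma(u(z_k),o_k)+\rho(x_k).
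\end{equation}

Suppose that $x=(z,o)\in B_k\setminus\{x_k\}$ has $U(x)\geq U(x_k)$. Let
$z'$ and $l$ attain the maxima that define $u(z)$ and $v(u(z),o)$. By
\eqref{eq:lower},
\[
\rho(x_l)+Lh(u(z)-u(z_l),\,o-o_l)>\rho(x_k)-1/2 .
\]
So $x_l\succeq x_k$ and $h(u(z)-u(z_l),o-o_l)>-K/L$. In particular
$u(z)>r(z_l)-1/2$, and thus $r(z')+Lh(z-z')>r(z_l)-1$. So
$z'\succeq z_l$ and $h(z-z')>-K/L$. No coordinate of $(z',o_l)$ therefore
exceeds that of $x$ by more than $K/L$, and the choice of $L$ gives
$\Delta(k,z',l)\leq0$. By \eqref{eq:cert}, $z'=z_k$ and $x_l=x_k$.

Now write $x-x_k=d=(d^z,d^o)$ and $a=-h(d)>0$. Using \eqref{eq:lower}
again,
\begin{align*}
u(z)-u(z_k)&\leq\|d^z\|_1+Lh(d^z),\\
U(x)-U(x_k)&\leq\|d\|_1+Lh(u(z)-u(z_k),\,d^o).
\end{align*}
Either $h(d^o)=-a$, or $h(d^z)=-a$ and the first line gives
$u(z)-u(z_k)\leq(C-L)a\leq-a$. In both cases the second line gives
$U(x)-U(x_k)\leq(C-L)a<0$, a contradiction.
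\end{proof}

Lemma~\ref{lem:cert} puts the problem in NP. It also yields the
algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:prices}(b)]
Fix a linear order on $Z$. The instances of \eqref{eq:cert} with $x_l=x_k$
say that
\begin{equation}\label{eq:within}
z\in Z\setminus\{z_k\}\text{ and }\Delta(k,z,k)\leq0
\quad\Longrightarrow\quad z_k\succ z .
\end{equation}
Draw an arrow $x_k\to x_l$, with label $k$, if $x_k\neq x_l$ and
$(z,o_l)\in B_k$ for some $z\in Z$ with $z\succeq z_l$. The order on $Z$ is
part of a certificate if and only if \eqref{eq:within} holds and the arrows
form no cycle. When $n=1$, condition \eqref{eq:within} leaves only the
numerical order, and we simply look for a cycle.

Now suppose that there are at most two price vectors. Then a shortest cycle
has length two. Indeed, a longer one has two arrows $x_k\to x$ and
$x_l\to x'$ whose labels $k$ and $l$ share a price vector, so that, say,
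$B_l\subseteq B_k$. If $x'\neq x_k$, then $x_k\to x'$, and the cycle can be
shortened by omitting $x_l$. If $x'=x_k$, then $x_k\to x_l\to x_k$.

Introduce a Boolean variable for each pair of distinct points of $Z$, to
record which of them is higher. Condition \eqref{eq:within} is a set of
unit clauses. The absence of cycles of length two is expressed by the
clauses
\[
(z_l\succ z)\vee(z_k\succ z')
\]
for all $k,l,z,z'$ with $x_k\neq x_l$, $\Delta(k,z,l)\leq0$ and
$\Delta(l,z',k)\leq0$; a literal $z\succ z$ is read as false. Transitivity
is expressed by clauses with three literals, which forbid the two cyclic
orientations of each triple in $Z$. But two points of any triple were
bought at the same price vector, so their comparison occurs in a unit
clause of \eqref{eq:within}. If the unit clauses contradict each other, we
reject. Otherwise we substitute their values, and every remaining clause
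has at most two literals. We are left with an instance of
two-satisfiability with $O(K^4)$ clauses, which can be solved in polynomial
time \citep{aspvall1979}.
\end{proof}

\subsection{The construction with few price vectors}

We take three ideas from \cite{echenique2014}. Truth values are stored in
the way that $u$ ranks points on a convex curve; separability lets one
ranking be consulted at many values of $o$; and the parts of the
construction are kept apart by giving them different incomes. In his
reduction each variable needs its own supporting prices. Here the points
come in triples that are nearly translates of one another, so that three
price vectors serve for all of them. Step~1 encodes a graph in this way.
Step~2 replaces each observation by a small copy of the whole data set,
which drives down the Houtman--Maks index.

We describe an observation by four numbers $(w,\xi,o,t)$, with $|t|<2$.
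They stand for the purchase of
\[
(A+w+2\xi,\ A+w-2\xi,\ A+2o)\quad\text{at prices}\quad(2+t,\ 2-t,\ 2),
\]
where $A$ is an integer, common to the data set, that makes all quantities
nonnegative. We call $t$ the \df{type} of the observation, and we write
$z=(w,\xi)$. Up to a factor of $4$, which we drop,
\begin{equation}\label{eq:delta}
\Delta(k,z,l)=(w-w_k)+t_k(\xi-\xi_k)+(o_l-o_k).
\end{equation}

Call a set $S$ of observations \df{consistent} if there are a function
$f:Z\to\Re$ and numbers $U_k$, $k\in S$, such that for all $k,l\in S$ and
$z\in Z$,
\begin{equation}\label{eq:consistent}
\Delta(k,z,l)<0\text{ and }f(z)\geq f(z_l)
\quad\Longrightarrow\quad U_k>U_l .
\end{equation}
Let $\beta(D)$ be the largest fraction of the observations of a data set
$D$ that form a consistent set. By \eqref{eq:strict}, the observations that
a separable utility explains at efficiency $1$ are consistent, with $f=u$
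and $U_k=U(x_k)$. So the Houtman--Maks index of $D$ is at most $\beta(D)$.

\subsubsection{Step 1: The construction for three price vectors.}

The types are $-1$, $0$ and $1$; they also serve as colors. Let $s^+$ be
the successor of $s$ in the cyclic order $-1\to0\to1\to-1$.

We use \df{cells}, numbered $i=1,2,\ldots$, each of which is positive,
negative or auxiliary. For types $s$ and $t$, define
\[
z(i,t)=\bigl(100i+10t^2+\eta(i,t),\ -20t\bigr),\qquad
c_s(w,\xi)=w+s\xi+10s^2,
\]
where the numbers $\eta(i,t)\in\{0,2,4\}$ are given below. Then
\begin{equation}\label{eq:cost}
c_s(z(i,t))=100i+10(s-t)^2+\eta(i,t).
\end{equation}

A positive or negative cell $i$ contains all three points $z(i,t)$, and has
three \df{switches} $(i,s)$, one for each type $s$. An auxiliary cell comes
with two types $a\neq b$; it contains only the point $z(i,a)$, and has one
switch. Every switch has a base point, a rival point, a base type and a
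rival type, as follows.
\[
\begin{array}{l|cc|cc}
 &\text{base}&\text{rival}&\text{base type}&\text{rival type}\\ \hline
(i,s),\ i\text{ positive}&z(i,s^+)&z(i,s)&s^+&s\\
(i,s),\ i\text{ negative}&z(i,s)&z(i,s^+)&s&s^+\\
i\text{ auxiliary}&z(i,a)&z(i,a)&b&a
\end{array}
\]
Given a real function $f$ on the points, or a linear order on them, a
switch is \df{on} if its rival is at least as high as its base. Auxiliary
switches are always on. In a positive or negative cell at least one switch
is on, since three strict inequalities cannot form a cycle. Moreover, we
can make $(i,s)$ the only one: use the order
$z(i,s)\succ z(i,s^{++})\succ z(i,s^+)$ if the cell is positive, and the
reverse order if it is negative.

Now consider the graph $G$. Create a positive cell $V_\mu$ for each vertex
$\mu$. For each edge $\{\mu,\nu\}$ and each color $s$, create two negative
cells $Q,Q'$ and a positive cell $P$. Form four pairs of switches, called
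\df{links}:
\begin{equation}\label{eq:links}
\begin{array}{ll}
\{(V_\mu,s),(Q,s)\},&\{(Q,s^+),(P,s^+)\},\\[2pt]
\{(P,s^{++}),(Q',s^{++})\},\qquad&\{(Q',s),(V_\nu,s)\}.
\end{array}
\end{equation}
The switches $(Q,s^{++})$, $(P,s)$ and $(Q',s^+)$ are called \df{spare}.
Link each of them to the switch of a new auxiliary cell, whose base and
rival types are those of the spare switch in reverse order. Each edge thus
has $21$ links. In every link, the base type of either switch is the rival
type of the other.

Let $\eta(i,\cdot)=0$ unless $i$ is negative. If $i$ is negative and its
spare switch is $(i,s)$, let $\eta(i,s)=0$, $\eta(i,s^+)=4$ and
$\eta(i,s^{++})=2$. The \df{gap} of a switch with rival type $a$ and base
type $b$ is $c_a(\text{rival})-c_b(\text{base})$. By \eqref{eq:cost}, the
gap is $0$ in a positive cell and at most $-10$ in an auxiliary cell. In a
negative cell it is $4$ for the spare switch and $-2$ for the other two.
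Hence the two gaps in any link add up to at most $-2$.

Number the links $j=1,2,\ldots$. Each link gives two observations, one for
each of its switches. The observation $k$ of a switch has the base as $z_k$
and the base type as $t_k$. It remains to choose $o_k$, or equivalently
$y_k=c_{t_k}(z_k)+o_k$. In these terms \eqref{eq:delta} reads
\begin{equation}\label{eq:delta2}
\Delta(k,z,l)=c_{t_k}(z)-c_{t_l}(z_l)+y_l-y_k .
\end{equation}
In link $j$, pick a switch that is not auxiliary. Call its observation $l$,
its rival $z_l^*$, and its gap $g\in\{-2,0,4\}$. Let $k$, $z_k^*$ and $g'$
be the corresponding objects for the other switch. Set
\[
y_l=100j,\qquad y_k=100j+g+1 .
\]
Then
\begin{equation}\label{eq:both}
\Delta(k,z_l^*,l)=-1,\qquad \Delta(l,z_k^*,k)=g+g'+1\leq-1 .
\end{equation}

This defines a data set $D$ with $K=42|E|$ observations, whose coordinates
are integers of magnitude $O(K)$. Every switch is in a link, so $Z$ is the
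set of all points of all cells. Each $z\in Z$ is bought at only one type,
which we denote by $t(z)$. Distinct observations have distinct bundles: if
they share $z$ then they share their type, so they belong to different
links and have different values of $y$.

\begin{lemma}\label{lem:sound}
If every coloring of $G$ has at least $q$ monochromatic edges, then every
consistent set omits at least $q$ observations of $D$.
\end{lemma}

\begin{proof}
Let $S$ be consistent, with function $f$. Give each vertex $\mu$ a color
$s$ such that $(V_\mu,s)$ is on. By \eqref{eq:consistent} and
\eqref{eq:both}, a link with both observations in $S$ cannot have both
switches on.

Consider an edge $\{\mu,\nu\}$ whose $42$ observations are all in $S$, and
let $s$ be the color of $\mu$. The spare switches of this edge are off.
Going through \eqref{eq:links}, we find in turn that $(Q,s)$ is off,
$(Q,s^+)$ is on, $(P,s^+)$ is off, $(P,s^{++})$ is on, $(Q',s^{++})$ is
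off, $(Q',s)$ is on, and $(V_\nu,s)$ is off. So the edge is not
monochromatic. Different edges have no observation in common, and the lemma
follows.
\end{proof}

\begin{lemma}\label{lem:complete}
If $G$ has a proper coloring, then $D$ has a certificate.
\end{lemma}

\begin{proof}
Order $Z$ by cell number, and order each positive or negative cell so that
exactly one switch is on. In $V_\mu$ this is the switch of the color of
$\mu$. In the cells of an edge $\{\mu,\nu\}$ and a color $s$, turn on
$(Q,s^+)$, $(P,s^{++})$ and $(Q',s)$ if $\mu$ has color $s$; otherwise turn
on $(Q,s)$, $(P,s^+)$ and $(Q',s^{++})$. No link has both switches on.
Order $X$ by link number. Within a link that has a switch on, put the
observation of that switch below the other one; within the remaining links
use any order.

Suppose that $\Delta(k,z,l)\leq0$ and $z\succeq z_l$. Let $i\geq i_l$ be
the cells of $z$ and $z_l$, and let $j_k$ and $j_l$ be the links of $k$ and
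$l$. On cell $i$, each $c_s$ takes values in $[100i,100i+44]$. In link $j$,
the values of $y$ lie in $[100j-1,100j+5]$. So \eqref{eq:delta2} gives
\[
0\geq\Delta(k,z,l)\geq100(i-i_l+j_l-j_k)-50 .
\]
If $j_k>j_l$, then $x_k\succ x_l$, as required. The only other possibility
is that $j_k=j_l$ and $i=i_l$.

In that case we claim that $z=z_l$ if $k=l$, and that $z$ is the rival of
the switch of $l$ if $k\neq l$. This is clear when cell $i$ is auxiliary.
Otherwise $z=z(i,t)$ for some $t$, and $|y_l-y_k|\leq5$, so that
\eqref{eq:cost} and \eqref{eq:delta2} give $0\geq10(t_k-t)^2-4-5$. Thus
$t=t_k$, which proves the claim. If $k=l$, the second alternative of
\eqref{eq:cert} holds. If $k\neq l$, then $z\succeq z_l$ says that the
switch of $l$ is on, and so $x_k\succ x_l$.
\end{proof}

By Lemmas~\ref{lem:cert}, \ref{lem:sound} and~\ref{lem:complete}, $D$ is
separable if and only if $G$ has a proper coloring. This proves
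Theorem~\ref{thm:prices}(a).

\subsubsection{Step 2: The construction for $T$ price vectors.}

Graph products are a classical means of widening a gap
\citep{garey1976,lund1993}. We define an analogous product of data sets,
which needs no additional goods.

Let $D$ be the data set of Step~1. Let $R\geq1$ be an integer, $R=O(K)$,
that bounds $|w|$, $|\xi|$ and $|o|$ in $D$, and let $\ep=1/(50R)$. Call a
data set $D'$ \df{bounded} if $|w'|,|\xi'|,|o'|\leq2R$ and $|t'|<2$ in all
of its observations; primes will mark the objects that belong to $D'$. For
$z=(w,\xi)\in Z$ and $z'=(w',\xi')\in Z'$, put
\[
z*z'=\bigl(w+\ep^2w'-\ep\,t(z)\,\xi',\ \ \xi+\ep\xi'\bigr).
\]
The data set $D*D'$ has an observation $kk'$ for each observation $k$ of
$D$ and $k'$ of $D'$, given by
\[
z_{kk'}=z_k*z'_{k'},\qquad o_{kk'}=o_k+\ep^2o'_{k'},\qquad
t_{kk'}=t_k+\ep t'_{k'} .
\]

Let $D'$ be bounded. The coordinates $w$, $\xi$, $o$ and $t$ of $kk'$
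differ from those of $k$ by at most $4\ep R$, $2\ep R$, $2\ep R$ and
$2\ep$, respectively. So $D*D'$ is bounded. Rounding $z*z'$ to the nearest
integer point recovers $z$, and then $z'$ is determined; the same is true
of whole bundles. We may thus identify the sets $Z$ and $X$ of the product
with $Z\times Z'$ and $X\times X'$. Write $\Delta^*$ for the function
\eqref{eq:delta} of the product. The bounds above give
\begin{equation}\label{eq:coarse}
\bigl|\Delta^*(kk',z*z',ll')-\Delta(k,z,l)\bigr|
\leq(8+12+4)\ep R<\tfrac12,
\end{equation}
with one summand for each term of \eqref{eq:delta}. When $z=z_k$ and $l=k$,
the terms of order $\ep$ cancel, and
\begin{equation}\label{eq:fine}
\Delta^*(kk',z_k*z',kl')=\ep^2\Delta'(k',z',l').
\end{equation}

\begin{lemma}\label{lem:product}
Let $D'$ be bounded. If $D$ and $D'$ have certificates, then so does
$D*D'$. In any case, $\beta(D*D')\leq\beta(D)\beta(D')$.
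\end{lemma}

\begin{proof}
Order $Z\times Z'$ and $X\times X'$ lexicographically by the two
certificates. Suppose that $\Delta^*(kk',z*z',ll')\leq0$ and
$z*z'\succeq z_l*z'_{l'}$. Then $z\succeq z_l$. Also
$\Delta(k,z,l)\leq0$, by \eqref{eq:coarse} and because $\Delta$ takes
integer values. If $x_k\succ x_l$, then $x_{kk'}\succ x_{ll'}$. Otherwise
$z=z_k$ and $x_l=x_k$, so that $l=k$. Then $z'\succeq z'_{l'}$, and
$\Delta'(k',z',l')\leq0$ by \eqref{eq:fine}. Each alternative of
\eqref{eq:cert} for $D'$ now gives the same alternative for $D*D'$.

Next let $S$ be consistent in $D*D'$, with function $f$ and numbers
$U_{kk'}$. By \eqref{eq:fine}, each set $S_k=\{k':kk'\in S\}$ is consistent
in $D'$, with the function $z'\mapsto f(z_k*z')$ and the numbers $U_{kk'}$.
It suffices to show that $\bar S=\{k:S_k\neq\emptyset\}$ is consistent in
$D$. For each $k\in\bar S$ fix some $k'\in S_k$, and let
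$\bar U_k=U_{kk'}$. Let $\bar f(z)=\max_{z'\in Z'}f(z*z')$. Suppose that
$k,l\in\bar S$, $\Delta(k,z,l)<0$ and $\bar f(z)\geq\bar f(z_l)$. If $z'$
attains the maximum that defines $\bar f(z)$, then
$f(z*z')\geq f(z_{ll'})$. By \eqref{eq:coarse} and integrality,
$\Delta^*(kk',z*z',ll')<0$. Hence $\bar U_k>\bar U_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hm}]
Let $D_1=D$ and $D_{q+1}=D*D_q$. The data set $D_q$ is bounded, has $K^q$
observations and at most $3^q$ price vectors, and its coordinates are
integer multiples of $\ep^{2q}$. Take
$q=\lfloor\log_3T\rfloor\geq\frac12\log_3T$; then $D_q$ can be computed in
polynomial time. If $G$ has a proper coloring, $D_q$ is separable by
Lemmas~\ref{lem:complete}, \ref{lem:product} and~\ref{lem:cert}. If every
coloring has at least $\gamma_0|E|$ monochromatic edges, then
Lemmas~\ref{lem:sound} and~\ref{lem:product} give
\[
\beta(D_q)\leq(1-\gamma_0/42)^q\leq T^{-\gamma_0/(84\ln3)}
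\leq T^{-\gamma_0/100}.\qedhere
\]
\end{proof}

\subsection{The construction for the efficiency index}

We turn to Theorem~\ref{thm:afriat}, and return to the usual coordinates on
$\Re^2_+\times\Re_+$. Step~1 gives four observations that force $u$ to map
two given segments into disjoint intervals, even at a very low efficiency.
Step~2 expresses a coloring by such conditions.

Let the vertices of $G$ be $1,\ldots,I$. Let $M\geq2$ be an integer, and
let $N=M^{30}$. For $i=0,\ldots,I$, \df{ray} $i$ is the set of positive
multiples of $\zeta_i=(N^i,N^{-i})$. For $a\in\Re^2_{++}$ let
$\pi(a)=(1/(2a_1),1/(2a_2))$, so that $\pi(a)\cdot a=1$.

\subsubsection{Step 1: The construction for a pair of segments.}

A \df{segment} $[a,b]$ is a pair of points $a\leq b$ on a common ray. A
\df{probe} $(a,b,c)$ consists of a segment $[a,b]$ and a point $c$ on some
ray. The probes that we use will be numbered $j=1,2,\ldots$. With
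$H=M^{3j}$, probe $j$ gives the two observations
\begin{equation}\label{eq:probe}
\begin{array}{lcl}
(c,H)&\text{ at prices }&\bigl(\pi(c),\ 1/(M^2H)\bigr),\\[3pt]
(a,MH)&\text{ at prices }&\bigl(\pi(b)/M,\ 1/(MH)\bigr).
\end{array}
\end{equation}
Expenditure is $1+1/M^2$ in the first, and lies in $(1,1+1/M]$ in the
second. To \df{compare} two segments $[a,b]$ and $[a',b']$ is to include
the probes $(a,Mb,Mb')$ and $(a',Mb',Mb)$.

\begin{lemma}\label{lem:segments}
If a separable utility explains the four observations that compare $[a,b]$
and $[a',b']$ at efficiency $2/M$, then $u(b)<u(a')$ or $u(b')<u(a)$.
\end{lemma}

\begin{proof}
First consider any probe $(a,b,c)$ whose observations are explained. The
bundle $(c/M,MH)$ costs $2/M$ at the first price vector in
\eqref{eq:probe}, and $(b,H)$ costs $2/M$ at the second. If both
$u(c/M)\geq u(a)$ and $u(b)\geq u(c)$, then \eqref{eq:strict} gives
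\[
U(c,H)>U(c/M,MH)\geq U(a,MH)>U(b,H)\geq U(c,H),
\]
which is impossible. So $u(c/M)<u(a)$ or $u(b)<u(c)$.

For the first probe of the comparison, this says that $u(b')<u(a)$ or
$u(Mb)<u(Mb')$. For the second, it says that $u(b)<u(a')$ or
$u(Mb')<u(Mb)$. The second alternatives cannot both hold.
\end{proof}

\subsubsection{Step 2: The construction for a graph.}

Write $[s,t]_i$ for the segment $[M^{2s}\zeta_i,M^{2t}\zeta_i]$. For each
edge $\{i,i'\}$, compare $[-3,3]_i$ with $[-3,3]_{i'}$. In addition, for
each edge and each of its two endpoints $i$, compare
\begin{equation}\label{eq:tests}
\begin{array}{rclrcl}
[3,3]_i&\text{with}&[-15I,-5]_0,\qquad&[1,1]_i&\text{with}&[-5,0]_0,\\[2pt]
{}[-3,-3]_i&\text{with}&[5,15I]_0,&[-1,-1]_i&\text{with}&[0,5]_0 .
\end{array}
\end{equation}
Each edge has nine comparisons of its own, so there are $K=36|E|$
observations. Every entry of the data set has $O(K\log M)$ bits.

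\begin{lemma}\label{lem:far}
If every coloring of $G$ has at least $q$ monochromatic edges, then every
separable utility fails to explain at least $q$ observations at efficiency
$2/M$.
\end{lemma}

\begin{proof}
Let $f_i(t)=u(M^{2t}\zeta_i)$, which increases with $t$, and let
$J_i=[f_i(-3),f_i(3)]$. Give vertex $i$ a color $s\in\{-5,0,5\}$ with
$f_0(s)\in J_i$ if there is one, and an arbitrary color if not. It suffices
to show that an edge whose $36$ observations are all explained is not
monochromatic.

Let $i$ be an endpoint of such an edge. Since
$M^{-30I}\zeta_0\leq M^6\zeta_i$ and $M^{-6}\zeta_i\leq M^{30I}\zeta_0$, we
have $f_0(-15I)\leq f_i(3)$ and $f_i(-3)\leq f_0(15I)$.
Lemma~\ref{lem:segments}, applied to the left column of \eqref{eq:tests},
therefore gives
\[
f_0(-5)<f_i(3)\quad\text{and}\quad f_i(-3)<f_0(5).
\]
If $f_i(1)<f_0(-5)$, it follows that $f_0(-5)\in J_i$. If
$f_0(5)<f_i(-1)$, it follows that $f_0(5)\in J_i$. If neither inequality
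holds, the right column of \eqref{eq:tests} gives $f_i(-1)<f_0(0)<f_i(1)$,
and $f_0(0)\in J_i$. Thus $J_i$ contains $f_0(s)$, where $s$ is the color
of $i$. The same is true of the other endpoint $i'$. But $J_i$ and $J_{i'}$
are disjoint by Lemma~\ref{lem:segments}, so the two colors differ.
\end{proof}

\begin{lemma}\label{lem:concave}
If $G$ has a proper coloring, then the data set satisfies \textup{(i)} of
Theorem~\ref{thm:afriat}.
\end{lemma}

\begin{proof}
Take a proper coloring $g_1,\ldots,g_I$ with the colors $-7$, $0$ and $7$,
and let $g_0=0$. The function
$\phi(\alpha,\alpha')=\frac13\min\{2\alpha+\alpha',\alpha+2\alpha'\}$ on
$\Re^2_+$ satisfies
\[
\max\{\alpha,\alpha'\}/3\leq\phi(\alpha,\alpha')\leq(\alpha+\alpha')/2,
\]
with equality on the right exactly when $\alpha=\alpha'$. Define
\[
u(\alpha,\alpha')=\min_{0\leq i\leq I}M^{2g_i}\,
\phi(N^{-i}\alpha,\,N^i\alpha').
\]
This function is continuous, concave, increasing and homogeneous of degree
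one. At $\zeta_i$, the $i$th term is $M^{2g_i}\leq M^{14}$, and every other
term is at least $M^{-14}N/3>M^{14}$. Hence
$u(M^{2t}\zeta_i)=M^{2(t+g_i)}$. Moreover, for every point $a$ of a ray and
every $z\in\Re^2_+$,
\begin{equation}\label{eq:support}
u(z)/u(a)\leq\pi(a)\cdot z,
\end{equation}
with equality exactly when $z$ is a multiple of $a$.

Whenever we compare $[s,t]_i$ with $[s',t']_{i'}$, the intervals
$[s+g_i,t+g_i]$ and $[s'+g_{i'},t'+g_{i'}]$ are disjoint. For two adjacent
vertices this holds because $|g_i-g_{i'}|\geq7$. For \eqref{eq:tests} it
holds because $g_i+3\geq-4$, $g_i-3\leq4$, $g_i+1\in\{-6,1,8\}$ and
$g_i-1\in\{-8,-1,6\}$. The endpoints are integers, so any two compared
segments $[a,b]$ and $[a',b']$ satisfy
\begin{equation}\label{eq:margin}
M^2u(b)\leq u(a')\quad\text{or}\quad M^2u(b')\leq u(a).
\end{equation}

We now form a data set $(\hat x_k,\hat p_k)$ with two goods. Let
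$\hat x_k=(u(z_k),o_k)$, and obtain $\hat p_k$ from \eqref{eq:probe} by
replacing $\pi(c)$ with $1/u(c)$ and $\pi(b)$ with $1/u(b)$. By
\eqref{eq:support},
\begin{equation}\label{eq:project}
\hat p_k\cdot(u(z),o)\leq p_k\cdot(z,o),
\end{equation}
with equality exactly when $z$ is a multiple of $z_k$. In particular
$\hat p_k\cdot\hat x_k=p_k\cdot x_k$.

Say that $k$ \df{affords} $l$ if
$\hat p_k\cdot\hat x_l\leq\hat p_k\cdot\hat x_k$. No observation affords
one from a later probe: that would cost more than $M\geq 2$, and all
expenditures are below $2$. Within a probe $(a,b,c)$, the first observation
affords the second only if $u(a)<u(c)$, and the second affords the first
only if $u(c)\leq Mu(b)$. Our probes have the form $(a,Mb,Mb')$, for which
the two conditions together read $u(a)<Mu(b')\leq M^2u(b)$. Both
alternatives in \eqref{eq:margin} contradict this. So we can renumber the
observations in such a way that
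$\hat p_k\cdot(\hat x_l-\hat x_k)>0$ whenever $k<l$.

The rest is the construction of \cite{afriat1967}, with strict inequalities
as in \cite{matzkin1991}. There are numbers $V_k$ and $\lambda_k>0$ with
\[
V_l<V_k+\lambda_k\,\hat p_k\cdot(\hat x_l-\hat x_k)\qquad(k\neq l).
\]
To find them, go through $k=K,\ldots,1$. First take $V_k$ small enough for
the inequalities that have $V_k$ on the left and a larger index on the
right. Then take $\lambda_k$ large enough for those that have a larger
index on the left. For $\delta>0$ define, on $\Re^2$,
\[
v(\hat x)=\min_k\bigl\{V_k+\lambda_k\,\hat p_k\cdot(\hat x-\hat x_k)
-\delta\|\hat x-\hat x_k\|_1\bigr\}.
\]
This function is continuous and concave. If $\delta$ is small, it is
increasing and $v(\hat x_k)=V_k$ for all $k$. Also $v(\hat x)<V_k$ whenever
$\hat x\neq\hat x_k$ and $\hat p_k\cdot\hat x\leq\hat p_k\cdot\hat x_k$.

Finally, let $(z,o)\in B_k$. By \eqref{eq:project}, $v(u(z),o)<V_k$ unless
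$(u(z),o)=\hat x_k$. In the latter case \eqref{eq:project} is an equality,
so $z$ is a multiple of $z_k$ with $u(z)=u(z_k)$. Then $(z,o)=x_k$.
\end{proof}

Take $M=2^{K^\kappa+1}$. The data set has polynomial size, and
Lemmas~\ref{lem:far} and~\ref{lem:concave}, with
$q=\gamma_0|E|=\gamma_0K/36$, prove Theorem~\ref{thm:afriat}.

\subsection{Some remarks on the proofs}

1) The reduction for Theorem~\ref{thm:prices} uses $42$ observations per
edge. Under the exponential time hypothesis, three-colorability cannot be
decided in time $2^{o(|E|)}$ \citep{impagliazzo2001}. The same hypothesis
therefore excludes a test for three price vectors that runs in time
$2^{o(K)}$. In the other direction, with $T$ price vectors
\eqref{eq:within} leaves at most $T^K$ orders on $Z$, namely the ways of
merging $T$ chains, and each can be checked in polynomial time.

2) In the proof of Theorem~\ref{thm:hm} one may let $q$ grow as a fixed
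power of $\log|E|$. This gives the following for every $\theta<1$, with
three goods and unrestricted prices. Unless all problems in NP have
quasi-polynomial algorithms, no polynomial algorithm distinguishes
separable data sets from data sets whose Houtman--Maks index is at most
$2^{-(\log K)^\theta}$, where $K$ is the number of observations.

3) One cannot make both the efficiency and the fraction of explained
observations arbitrarily small. With three goods, some good $i$ takes at
least a third of expenditure in at least a third of the observations. For
any $e<1/3$, a linear utility that puts almost all of its weight on good
$i$ explains those observations at efficiency $e$. So the fraction
$1-\gamma$ in Theorem~\ref{thm:afriat} cannot be brought below $1/3$ when
there are three goods.

4) The numbers used for Theorem~\ref{thm:afriat} have polynomially many
bits, but their ratios are exponentially large. An exponentially small
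index requires this. If all prices lie in $[1,\bar p]$, the utility that
adds up the quantities explains every observation at efficiency $1/\bar p$.

5) Theorems~\ref{thm:prices} and~\ref{thm:hm} concern separability without
concavity, as does the theorem of \cite{echenique2014}. By
Lemma~\ref{lem:cert} they remain true if $u$ and $v$ are required to be
continuous. Theorem~\ref{thm:afriat} covers the concave test, but with an
unbounded number of price vectors. We make no claim about the concave test
when that number is bounded.

\end{document}
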